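# Driftless Sampling beyond Gaussian Data with Parabolic and Point Mass Stochastic Interpolants

Claude

*Autonomous unpublished manuscript*

## Abstract

Damsholt, Frellsen and Ditlevsen found *lazy* schedules under which a stochastic interpolant for Gaussian data is sampled with no drift. We ask which other data allow this when the diffusion coefficient may depend on the state. In every dimension, the answer is exactly the centered data whose tails are at least Gaussian in every direction. We determine all schedules that work for all data dominating a given Gaussian in convex order. The extremal schedule is a parabola, and its sampler is an explicit Markov diffusion. For arbitrary data, the same construction bounds the drift by a weak transport cost. We then show that the original lazy schedule is driftless exactly when the data have a Stein kernel bounded below by $1/2$. Finally, we prove that a driftless process in the opposite direction, from data to noise, exists exactly for subgaussian data, and we again find the extremal schedule.

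## 1. Background

Flow and diffusion models generate data by following prescribed marginals from a simple law to the data law. Usually the noise is additive and the drift carries all information about the data.

Damsholt et al. (2026, Proposition 7.1) observed that for standard Gaussian data the drift of the statistically optimal SDE vanishes exactly when $\alpha_t^2+\beta_t^2=\beta_t$. This *lazy* schedule starts from a point mass. With additive noise the phenomenon cannot extend, since a Gaussian plus a Wiener integral is Gaussian. We therefore let the noise depend on the state and ask:

> For which data, and along which schedules, can an interpolant be sampled with no drift?

### 1.1. Interpolants and samplers

Throughout, $X\in\mathbb R^d$ is the data, with $\mathbb E|X|^2<\infty$, and $Z\sim\mathcal N(0,\mathbf I)$ is independent of $X$. The data need not have a density.

**Definition 1.1 (schedule and interpolant).** A *schedule* is a pair $\alpha,\beta\in C^1([0,1])$, positive on $(0,1)$, with $\dot\beta\ge0$, $\beta_0=\alpha_1=0$ and $\beta_1=1$. Its *interpolant* is
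$$I_t=\alpha_tZ+\beta_tX,$$
with density $\rho_t$ for $0<t<1$.

The standard choice is $\alpha_0=1$ (Albergo et al., 2025). The *point mass schedules* of Damsholt et al. (2026, Definition 6.1) have $\alpha_0=0$ and satisfy further regularity conditions.

**Definition 1.2 (sampler).** A *sampler* is a continuous weak solution on $[0,1]$ of
$$dY_t=b(t,Y_t)\,dt+\sqrt{2A(t,Y_t)}\,dW_t, \tag{1}$$
with $A$ positive semidefinite, such that $\operatorname{Law}(Y_t)=\operatorname{Law}(I_t)$ for all $t$ and $\mathbb E\int_0^1(|b|^2+\operatorname{tr}A)\,dt<\infty$. Its *action* is $\mathbb E\int_0^1|b|^2dt$. It is *driftless* if $b\equiv0$. A *noiser* is defined in the same way, with marginals $\operatorname{Law}(I_{1-t})$.

Matrices are needed here, because a driftless sampler with scalar $A$ forces the data covariance to be a multiple of $\mathbf I$.

**Definition 1.3 (convex order).** We write $V\preceq V'$ if $\mathbb E\varphi(V)\le\mathbb E\varphi(V')$ for all convex $\varphi:\mathbb R^d\to\mathbb R$.

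For integrable vectors, $V\preceq V'$ holds if and only if some coupling satisfies $\mathbb E[V'\mid V]=V$ (Strassen, 1965). A driftless sampler is a martingale, so its marginals increase in convex order. The difficulty is that the noise $\alpha_tZ$ must eventually be removed, and removing it lowers $I_t$ in this order. The growth of $\beta_t$ must compensate for every convex function at once.

## 2. Contributions

1. In Theorem 4.3 we convert any coupling of noise and data into a sampler whose drift is only the coupling's failure to be a martingale. Corollary 4.4 bounds the least possible action for arbitrary data.
2. In Theorem 5.1 we characterize the data that have a driftless sampler, and show that a point mass schedule always suffices.
3. In Theorem 5.2 we find all schedules that are driftless for every $X\succeq aZ$. The largest possible initial scale is $a/2$ in every dimension. For an arbitrary base law it is $a/e$ (Proposition 5.4).
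4. In Theorem 6.1 we find all data for which the lazy schedule is driftless. They include every centered density with $\nabla^2\log\rho_X\ge-2\mathbf I$.
5. In Theorem 7.1 and Corollary 7.2 we solve the time-reversed problem.

## 3. Related work

Schedules have been optimized for kinetic energy (Shaul et al., 2023) and Lipschitz regularity (Chen et al., 2025), and additive diffusion scales for robustness to estimation error (Chen & Vanden-Eijnden, 2026). Our starting point is the zero-drift criterion of Damsholt et al. (2026), which they solve for Gaussian data. Holderrieth et al. (2025) give a driftless reflected diffusion for a different probability path, a mixture on an interval.

If the intermediate marginals are unconstrained, every centered law with finite variance can be reached by a continuous martingale, for instance through Bass martingales (Backhoff-Veraguas et al., 2020). If the marginals are prescribed and increase in convex order, a martingale exists by Kellerer (1972) and Hirsch & Roynette (2013). Pammer et al. (2025) obtain a Markov diffusion in any dimension after a Gaussian regularization of the marginals. These theorems assume monotonicity. We determine when an interpolant can have it, and we reach the data without regularization.

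Our diffusion matrix comes from the Taylor identity for equally distributed pairs in Stein's method (Goldstein & Reinert, 1997; Röllin, 2008). The transport cost in Section 4 is the barycentric cost studied by Gozlan & Juillet (2020). For strongly log-concave laws, Hargé (2004) proved Gaussian domination and Fathi (2019) bounded a Stein kernel from above. Section 6 gives bounds in the opposite direction from a hypothesis on the law of the score alone. Section 7 strengthens the subgaussian comparison theorem of van Handel (2025) from a comparison of two laws to a monotone interpolation between them.

## 4. Drift-to-diffusion conversion formulas

All proofs are in Appendix A. We often suppress the time index.

**Definition 4.1 (admissible schedule).** For $a>0$, put
$$r=\sqrt{\alpha^2+a^2\beta^2},\qquad \lambda=\dot\beta/\beta,\qquad \mu=\dot\alpha+\lambda(r-\alpha).$$
A schedule is *$a$-admissible* if $\alpha_t+r_t$ is nondecreasing. Since $(r+\alpha)\mu=r(\dot\alpha+\dot r)$, this is equivalent to $\mu\ge0$ on $(0,1)$.

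**Example 4.2 (parabolic schedules).** The schedule
$$\alpha_t=\tfrac a2(1-t^2),\qquad\beta_t=t \tag{2}$$
has $\alpha+r\equiv a$. Multiplying both coefficients by $t$ gives
$$\alpha_t=\tfrac a2\,t(1-t^2),\qquad\beta_t=t^2, \tag{3}$$
which has $\alpha+r=at$. Both are $a$-admissible, and (3) satisfies all the conditions of Damsholt et al. for a point mass schedule.

Fix any coupling $(Z',X')$ of $\mathcal N(0,\mathbf I)$ and the data law. Let $Z''\sim\mathcal N(0,\mathbf I)$, $U\sim\mathrm{Unif}[0,1]$ and $X$ be independent of this pair and of each other. Define
$$J=\frac\alpha r(\alpha Z''+a\beta Z')+\beta X,\qquad J'=\alpha Z''+\beta X',\qquad D=J'-J.$$
Both $J$ and $J'$ have the law of $I_t$. Let $M_t$ be the density of the matrix-valued measure
$$B\mapsto\mathbb E\big[(1-U)DD^\top\,;\ J+UD\in B\big]. \tag{4}$$

**Theorem 4.3 (drift-to-diffusion conversion).** For every $a$-admissible schedule there is a sampler with
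$$b(t,x)=\dot\beta\,\mathbb E[X'-aZ'\mid J=x],\qquad A(t,x)=\alpha\mu\,\mathbf I+\lambda\frac{M_t(x)}{\rho_t(x)}. \tag{5}$$
Its action is at most
$$\mathbb E\big|\mathbb E[X'\mid Z']-aZ'\big|^2\int_0^1\dot\beta_t^2\,dt.$$
On $(0,1)$ the coefficients are smooth in $x$, pathwise uniqueness holds, and the sampler is Markov. If $aZ\preceq X$, a martingale coupling makes it driftless.

For general data, define the barycentric cost
$$\mathcal T(a)=\inf_{(Z',X')}\mathbb E\big|\mathbb E[X'\mid Z']-aZ'\big|^2.$$

**Corollary 4.4 (least action).** Let $\mathcal A$ be the infimum of the action over all schedules with $\alpha_0=1$ and all their samplers. Then
$$\mathcal T(1)\le\mathcal A\le\mathcal T(2).$$
The upper bound uses only the data-independent schedule $(1-t^2,t)$.

**Remark 4.5.** The matrix $A$ has a simulation-free regression objective. For bounded symmetric $\hat A$,
$$\mathbb E\big[\|\hat A(J)\|^2-2\alpha\mu\operatorname{tr}\hat A(J)-2\lambda(1-U)D^\top\hat A(J+UD)D\big]$$
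equals $\int(\|\hat A\|^2-2\langle\hat A,A\rangle)\rho_t$, with Frobenius norm and inner product. If $X'$ is a centered sample plus independent noise $aZ'$, the required martingale coupling is already available.

## 5. Driftless schedules without the Gaussian data assumption

We first answer the question about the data.

**Theorem 5.1 (driftless data).** The following are equivalent.

1. For some schedule, some martingale has the marginals of the interpolant.
2. $aZ\preceq X$ for some $a>0$.
3. $\mathbb EX=0$, and there are $c,\ell>0$ such that
$$\mathbb P(\langle\theta,X\rangle\ge u)\ge c\,e^{-u^2/(2\ell^2)}\qquad\text{for all }|\theta|=1,\ u\ge0.$$
4. Some point mass schedule has a driftless sampler.

Given condition 3, one may use schedule (3) with $a=c\ell/\sqrt{e(d+1)}$.

Atoms, gaps in the support and multimodality are thus no obstruction. The freedom to take $\alpha_0<1$ is essential. If $\mathbb E|X|^2=d$ and $\alpha_0=1$, a driftless sampler has zero quadratic variation, so $X$ must be Gaussian.

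We next answer the question about the schedule.

**Theorem 5.2 (driftless schedules).** For every $a>0$ and $d\ge1$ there is $X^*\succeq aZ$, with all moments finite, such that the following are equivalent for any schedule.

1. The schedule is $a$-admissible.
2. It has a driftless sampler for every $X\succeq aZ$.
3. The interpolant of $X^*$ is nondecreasing in convex order.

An admissible schedule satisfies $\alpha+r\le a$, that is, $\alpha\le\frac a2(1-\beta^2)$. The parabola (2) therefore carries the most noise possible at each value of $\beta$. In particular, $2Z\preceq X$ guarantees a driftless sampler from the standard Gaussian. No smaller constant than $2$ does, even if the schedule is adapted to the data.

**Remark 5.3.** Bounded data never have a driftless sampler, but they need very little drift. If $X$ is centered with nonsingular covariance, then (3) has a sampler with action $O(e^{-c/a^2})$ as $a\to0$, with constants depending on $X$.

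The Gaussian base affects only the shape of the extremal curve and the constant.

**Proposition 5.4 (arbitrary base law).** Put $y=a\beta$. Let $H=ye^{\alpha/y}$ if $\alpha<y$, and $H=e\alpha$ otherwise. Then $\alpha_tV+\beta_tX$ is nondecreasing in convex order for all independent, centered, square-integrable $V,X$ with $aV\preceq X$ if and only if $H_t$ is nondecreasing.

Since $H_0=e\alpha_0$ and $H_1=a$, the largest initial scale is $a/e$. It is attained by taking $\alpha=a/e$ until $\beta=1/e$, and $\alpha=a\beta\log(1/\beta)$ afterwards.

## 6. The lazy schedule beyond Gaussian data

The lazy schedule has $\alpha\sim\sqrt{1-\beta}$ near the data, so it is not $a$-admissible for any $a$. It requires a stronger condition on $X$. Write $\mathcal C$ for the $C^2$ functions with bounded Hessian.

**Theorem 6.1 (data for the lazy schedule).** For any schedule with $\alpha^2+\beta^2=\beta$, the following are equivalent.

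1. There is a driftless sampler.
2. $\mathbb E\langle X,\nabla\varphi(X)\rangle\ge\frac12\mathbb E\Delta\varphi(X)$ for all convex $\varphi\in\mathcal C$.
3. There is a finite positive semidefinite matrix-valued measure $Q$ such that, for all $f\in\mathcal C$,
$$\mathbb E\langle X,\nabla f(X)\rangle=\tfrac12\mathbb E\Delta f(X)+\int\langle\nabla^2f,dQ\rangle.$$

In this case, with $\gamma_\alpha$ the density of $\alpha Z$, one may take
$$A(t,x)=\dot\beta\left(\frac{1-\beta}2\,\mathbf I+\frac\beta{\rho_t(x)}\int\gamma_\alpha(x-\beta x')\,Q(dx')\right). \tag{6}$$

Condition 3 says that $X$ has a weak, possibly measure-valued, Stein kernel bounded below by $\frac12\mathbf I$. For standard Gaussian data we can take $Q=\frac12\mathbf I\gamma_1\,dx$. Then (6) gives $A=\frac12\dot\beta\,\mathbf I$, which is the sampler of Damsholt et al.

The next result provides a way to check condition 2.

**Proposition 6.2 (Cramér–Rao inequality in convex order).** Let $X$ be centered. Let $S$ be a square-integrable random vector with
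$$\mathbb E\langle S,\nabla f(X)\rangle=\mathbb E\Delta f(X)\qquad(f\in\mathcal C),$$
such as the negative score. If $qS\preceq Z$ for some $q>0$, then $qZ\preceq X$, and
$$\mathbb E\langle X,\nabla\varphi(X)\rangle\ge q^2\,\mathbb E\Delta\varphi(X)\qquad\text{for all convex }\varphi\in\mathcal C.$$

**Corollary 6.3.** If $X$ is centered and has a positive density with $\log\rho_X(x)+|x|^2$ convex, then the lazy schedule has a driftless sampler.

The constant is sharp, because $\mathcal N(0,v\mathbf I)$ violates condition 2 for $v<1/2$.

## 7. Driftless noising

Adding Brownian motion to the data is driftless, but for non-Gaussian data it never produces a Gaussian. A noiser must also remove the signal. Put $y=a\beta$ and
$$N=\begin{cases}y,&\alpha\le y,\\[2pt] \dfrac{\alpha^2+y^2}{2\alpha},&\alpha>y.\end{cases}$$

**Theorem 7.1 (driftless noising schedules).** For every $a>0$ and $d\ge1$ there is $X_*\preceq aZ$ such that the following are equivalent for any schedule.

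1. Both $\alpha_t$ and $N_t$ are nonincreasing.
2. The schedule has a driftless noiser for every $X\preceq aZ$.
3. The interpolant of $X_*$ is nonincreasing in convex order.

The extremal schedule has $N\equiv a$. Starting from the data, it keeps $\beta=1$ until $\alpha=a$. It then follows the circle $\alpha^2+y^2=2a\alpha$ to the Gaussian $2aZ$. Up to scale, this is the lazy circle with signal and noise exchanged. The factor $2$ is again optimal.

We now use the comparison theorem of van Handel (2025): there is a universal $C_0$ such that $X\preceq C_0\sigma Z$ whenever
$$\mathbb Ee^{\langle\theta,X\rangle}\le e^{\sigma^2|\theta|^2/2}\qquad\text{for all }\theta\in\mathbb R^d.$$
Let $\sigma(X)\in[0,\infty]$ be the least such $\sigma$.

**Corollary 7.2.** Some schedule has a driftless noiser if and only if $\sigma(X)<\infty$. The infimum of $\alpha_0$ over such schedules lies between $\sigma(X)$ and $2C_0\sigma(X)$.

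## 8. Discussion

For centered data, the tails alone decide whether the drift can be removed. Generation needs tails at least as heavy as Gaussian ones, and noising needs tails at least as light. In both directions, insisting on the marginals of an interpolant costs exactly a factor $2$ in the scale of the Gaussian in the worst case, whatever the dimension.

We make no claim that these samplers need fewer numerical steps. Formula (5) divides by $\rho_t$, so the diffusion can be very large between separated modes. It would be useful to know for which data $A$ can be chosen bounded and Lipschitz, and how errors in a learned $A$ affect the final law.

## A. Proofs

We use two standard results.

- **Superposition principle** (Trevisan, 2016, Theorem 2.5). Let $(\nu_t)_{t\in[0,1]}$ be a weakly continuous curve of probability measures. Suppose that
$$\frac d{dt}\int f\,d\nu_t=\int\big(\langle b,\nabla f\rangle+\langle A,\nabla^2f\rangle\big)d\nu_t$$
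in the sense of distributions for all $f\in C_c^2$, where $b$ and $A\ge0$ are Borel and $\int_0^1\!\int(|b|+\operatorname{tr}A)\,d\nu_t\,dt<\infty$. Then (1) has a continuous weak solution with marginals $\nu_t$.
- **Square roots** (Phillips & Sarason, 1968). A positive semidefinite $C^2$ matrix field on $\mathbb R^d$ has a locally Lipschitz square root, with constants controlled by its local $C^2$ norms.

Convex order can be tested on convex functions in $\mathcal C$, by mollifying maxima of finitely many affine functions. It is preserved by adding an independent vector to both sides, and by forming products of laws. For $f\in\mathcal C$, differentiation and Gaussian integration by parts give
$$\frac d{dt}\mathbb Ef(I_t)=\mathbb E\langle\dot\alpha Z+\dot\beta X,\nabla f(I_t)\rangle,\qquad
\mathbb E\langle Z,\nabla f(I_t)\rangle=\alpha\,\mathbb E\Delta f(I_t). \tag{7}$$

**Lemma A.1.** Let $J,J',G$ be square-integrable vectors on one probability space.

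1. If $J$ and $J'$ have the same law, $D=J'-J$, and $U$ is an independent uniform variable, then
$$-\mathbb E\langle D,\nabla f(J)\rangle=\mathbb E\big[(1-U)D^\top\nabla^2f(J+UD)D\big]\qquad(f\in\mathcal C).$$
2. If $G\preceq J$, then $\mathbb E\langle J-G,\nabla\varphi(J)\rangle\ge0$ for convex $\varphi\in\mathcal C$.

*Proof.* For part 1, apply Taylor's formula with integral remainder to $f(J')-f(J)$, which has mean zero. For part 2, take expectations in $\langle J-G,\nabla\varphi(J)\rangle\ge\varphi(J)-\varphi(G)$. ∎

### Proof of Theorem 4.3

*Regularity.* Given $(U,X,Z',X')$, we can write
$$J+UD=hZ''+V,\qquad D=(\alpha-\alpha^2/r)Z''+V',$$
where $h=(1-U)\alpha^2/r+U\alpha\in[\alpha^2/r,\alpha]$. The vectors $V,V'$ are square-integrable and do not involve $Z''$. Hence (4) has the density
$$M_t(x)=\mathbb E\left[(1-U)\,\gamma_h(x-V)\Big(\frac{\alpha-\alpha^2/r}{h}(x-V)+V'\Big)^{\otimes2}\right].$$
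Each spatial derivative of the integrand is bounded by a constant times $1+|X|^2+|X'|^2+|Z'|^2$, uniformly on compact time intervals in $(0,1)$. The same argument applies to $b\rho_t$ and to $\rho_t>0$. Thus $b$ and $A$ are smooth in $x$, with locally bounded derivatives.

*Marginals.* Fix $t$ and put $\tilde Z=(\alpha Z''+a\beta Z')/r$. This vector is standard Gaussian and independent of $X$, and
$$J=\alpha\tilde Z+\beta X,\qquad J'=r\tilde Z+\beta(X'-aZ').$$
By the definitions of $\lambda$ and $\mu$,
$$\dot\alpha\tilde Z+\dot\beta X=\lambda(J-r\tilde Z)+\mu\tilde Z=-\lambda D+\dot\beta(X'-aZ')+\mu\tilde Z.$$
Equation (7) and Lemma A.1(1) now give
$$\frac d{dt}\mathbb Ef(I_t)=\int\big(\langle b,\nabla f\rangle+\langle A,\nabla^2f\rangle\big)\rho_t.$$
The matrix $A$ is positive semidefinite because $\lambda,\mu\ge0$.

*Integrability.* We have $D=\alpha(Z''-\tilde Z)+\beta(X'-X)$ and
$$\alpha^2\mathbb E|Z''-\tilde Z|^2=2d\alpha^2(1-\alpha/r)\le2da^2\beta^2.$$
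Therefore $\mathbb E|D|^2\le C\beta^2$. Also $\mu\le|\dot\alpha|+a\dot\beta$, since $r-\alpha\le a\beta$. It follows that
$$\int\operatorname{tr}A\,\rho_t=d\alpha\mu+\tfrac\lambda2\mathbb E|D|^2$$
is bounded on $(0,1)$.

Since $J$ is a function of $(Z',Z'',X)$, we may replace $X'$ by $\mathbb E[X'\mid Z']$ in the formula for $b$. Jensen's inequality then gives the action bound, and $b\equiv0$ for a martingale coupling.

The superposition principle provides the sampler. On $(0,1)$, both $b$ and $\sqrt{2A}$ are locally Lipschitz in $x$, locally uniformly in $t$. This gives pathwise uniqueness and the Markov property. ∎

### Proof of Corollary 4.4

Any sampler with $\alpha_0=1$ gives a coupling $(Y_0,Y_1)$ of noise and data with
$$\mathbb E[Y_1\mid Y_0]-Y_0=\mathbb E\Big[\int_0^1b\,dt\Bigm|Y_0\Big].$$
Jensen's inequality yields the lower bound. For the upper bound, apply Theorem 4.3 to (2) with $a=2$ and minimize over couplings. ∎

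### Proof of Theorem 5.1 and Remark 5.3

$(1\Rightarrow2)$ The mean $\beta_t\mathbb EX$ is constant, so $\mathbb EX=0$. Then $\alpha_tZ\preceq I_t\preceq X$ for any $t\in(0,1)$.

$(2\Rightarrow4\Rightarrow1)$ Apply Theorem 4.3 to (3) with a martingale coupling. A driftless sampler is a martingale.

$(2\Rightarrow3)$ Linear test functions give $\mathbb EX=0$. For $|\theta|=1$ and $u\ge0$, Cauchy–Schwarz and convex order give
$$\big(\mathbb E|X|^2\;\mathbb P(\langle\theta,X\rangle\ge u)\big)^{1/2}\ge\mathbb E(\langle\theta,X\rangle-u)_+\ge a\,\mathbb P(Z_1\ge1+u/a).$$
The Gaussian tail lower bound gives condition 3.

$(3\Rightarrow2)$ Let $\varphi\in\mathcal C$ be convex. Since $X$ and $Z$ are centered, we may subtract its tangent at the origin and assume $\varphi\ge0=\varphi(0)$.

If $\varphi(z)>0$, put $\theta=\nabla\varphi(z)/|\nabla\varphi(z)|$. Convexity gives $\varphi\ge\varphi(z)$ on the half-space $\{x:\langle\theta,x\rangle\ge|z|\}$. Consequently, for every $z$,
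$$\varphi(z)\inf_{|\theta|=1}\mathbb P(\langle\theta,X\rangle\ge|z|)\le\mathbb E\varphi(X). \tag{8}$$
Using condition 3 and integrating over $z=\ell Z/\sqrt{d+1}$, we get
$$\mathbb E\varphi\Big(\frac{\ell Z}{\sqrt{d+1}}\Big)\le\frac{(1+1/d)^{d/2}}c\,\mathbb E\varphi(X)\le\frac{\sqrt e}c\,\mathbb E\varphi(X).$$
Finally, $\varphi(\delta z)\le\delta\varphi(z)$ for $0\le\delta\le1$. Taking $\delta=c/\sqrt e$ proves condition 2 with the stated $a$.

For the remark, $\mathbb E\langle\theta,X\rangle_+$ has a positive minimum on the unit sphere. By Cauchy–Schwarz, there are $\delta,p>0$ with $\mathbb P(\langle\theta,X\rangle\ge\delta)\ge p$ for all unit $\theta$. By (8) and the same scaling, $\varphi\le\mathbb E\varphi(X)$ on the ball of radius $p\delta$. Hence
$$aZ\,\mathbf 1_{\{|aZ|\le p\delta\}}\preceq X.$$
Strassen's theorem gives a coupling in which $\mathbb E[X'\mid Z']$ is this truncation of $aZ'$. Theorem 4.3 bounds the action by $\frac43\mathbb E[|aZ|^2;|aZ|>p\delta]$, which is $O(e^{-c/a^2})$. ∎

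### Proof of Theorem 5.2

Theorem 4.3 gives $1\Rightarrow2$, and Jensen's inequality gives $2\Rightarrow3$. It remains to construct $X^*$ and prove $3\Rightarrow1$.

Let $x_n=2^{5^n}$ for $n\ge0$. Let $L$ take the value $x_n$ with probability proportional to $e^{-\sqrt{x_n}}$. For an independent standard Gaussian $g$, put
$$\xi=\begin{cases}g,&|g|>1,\\ \operatorname{sign}(g)L,&|g|\le1.\end{cases}$$
This variable is symmetric, has all moments, and satisfies $|\xi|\ge|g|$. For convex $\varphi$, the function $\varphi(u)+\varphi(-u)$ is nondecreasing on $u\ge0$, so $g\preceq\xi$. Let $X^*$ have independent coordinates distributed as $a\xi$.

We work in the first coordinate, so that $Z$ is scalar, and put $y=a\beta$. For every $k$,
$$\frac d{dt}\mathbb E(\alpha Z+y\xi-k)_+=\mathbb E[\dot\alpha Z+\dot y\xi\,;\ \alpha Z+y\xi>k]. \tag{9}$$
Condition 3 makes this nonnegative.

Fix $t\in(0,1)$. If $\dot\alpha\ge0$ then $\mu\ge0$, so assume $\dot\alpha<0$. Choose $w>0$ such that
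$$w':=(\alpha w+y)/r>w,$$
and take $k=(\alpha w+y)x_n$. Split the event in (9) into the part $G_n$ where $|g|\le1$ and $\xi\le x_n$, and the remainder $B_n$. Then
$$\mathbb P(G_n)\ge\mathbb P(\xi=x_n)\,\mathbb P(Z>wx_n)=e^{-(w^2/2+o(1))x_n^2},$$
$$\mathbb P(B_n)\le\mathbb P(\alpha Z+yg>k)+\mathbb P(L>x_n)\le e^{-(w'^2/2+o(1))x_n^2}.$$
The last bound uses $\sqrt{x_{n+1}}=x_n^{5/2}$. Hölder's inequality with a sufficiently large exponent shows that $B_n$ contributes $o(\mathbb P(G_n))$ to (9).

On $G_n$ we have $\xi\le x_n$ and hence $Z>wx_n$. Therefore
$$0\le(\dot\alpha w+\dot y+o(1))\,x_n\mathbb P(G_n),$$
so $\dot\alpha w+\dot y\ge0$. Letting $w\uparrow y/(r-\alpha)$ gives $\mu\ge0$. ∎

### Proof of Proposition 5.4

Redefine $r=\max(\alpha,y)$ and keep $\mu=\dot\alpha+\lambda(r-\alpha)$. Differentiation shows that $\dot H$ is a positive multiple of $\mu$.

Write $I=\alpha V+\beta X$. We have $\alpha V\preceq I$ and $yV\preceq\beta X\preceq I$, so $rV\preceq I$. Moreover,
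$$\dot I=\lambda(I-rV)+\frac\mu\alpha(I-\beta X).$$
If $\mu\ge0$, two applications of Lemma A.1(2) give $\frac d{dt}\mathbb E\varphi(I)\ge0$ for convex $\varphi\in\mathcal C$.

For necessity, repeat the preceding proof with $Z$ and $g$ replaced by independent variables of density $\frac12e^{-|u|}$. Chernoff's bound for $\alpha Z+yg$ gives, with the new $r$,
$$\mathbb P(G_n)\ge e^{-(w+o(1))x_n},\qquad \mathbb P(B_n)\le e^{-(w'+o(1))x_n}.$$
As before, $\dot\alpha<0$ implies $\dot\alpha w+\dot y\ge0$ whenever $(r-\alpha)w<y$. If $r=\alpha$, this is impossible for large $w$, so $\mu=\dot\alpha\ge0$. If $r>\alpha$, letting $w\uparrow y/(r-\alpha)$ gives $\mu\ge0$. ∎

### Proof of Theorem 6.1

Regard $I=\sqrt{\beta-\beta^2}\,Z+\beta X$ as a function of $\beta\in(0,1)$. By (7),
$$\frac d{d\beta}\mathbb Ef(I)=\mathbb E\langle X,\nabla f(I)\rangle+(\tfrac12-\beta)\,\mathbb E\Delta f(I). \tag{10}$$

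$(1\Rightarrow2)$ For convex $f$, the derivative (10) is nonnegative. Let $\beta\uparrow1$ and use dominated convergence.

$(2\Rightarrow3)$ Linear test functions give $\mathbb EX=0$. Consider the space of continuous symmetric matrix fields on the one-point compactification of $\mathbb R^d$. It contains the subspace of Hessians $\nabla^2f$, where $f$ is a polynomial of degree at most two plus a $C_c^2$ function. On this subspace, define
$$\Lambda(\nabla^2f)=\mathbb E\langle X,\nabla f(X)\rangle-\tfrac12\mathbb E\Delta f(X).$$
This is well defined because $X$ is centered. By condition 2, it is nonnegative on positive semidefinite fields.

The subspace contains $\mathbf I$, and every field is bounded above by a multiple of $\mathbf I$. The M. Riesz extension theorem therefore extends $\Lambda$ to a positive functional on the whole space. This functional is represented by a finite positive semidefinite measure. Let $Q$ be its restriction to $\mathbb R^d$.

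The identity in condition 3 now holds for $f\in C_c^2$. For $f\in\mathcal C$, apply it to $f\chi(\cdot/R)$, where $\chi\in C_c^\infty$ equals $1$ near the origin. For $R\ge1$, these functions have uniformly bounded Hessians and gradients bounded by $C(1+|x|)$. Dominated convergence as $R\to\infty$ gives the identity for $f$.

$(3\Rightarrow1)$ Apply condition 3 to $x\mapsto\mathbb Ef(\beta x+\alpha Z)$ and divide by $\beta$:
$$\mathbb E\langle X,\nabla f(I)\rangle=\frac\beta2\mathbb E\Delta f(I)+\beta\iint\gamma_\alpha(x-\beta x')\,\langle\nabla^2f(x),Q(dx')\rangle\,dx.$$
Together with (10), this is the Fokker–Planck equation for (6) with zero drift. The integral $\int\operatorname{tr}A\,\rho_t$ is bounded because $Q$ is finite, so the superposition principle applies. ∎

### Proof of Proposition 6.2

We show that, for $a\ge0$,
$$aZ\preceq X\quad\Longrightarrow\quad\tfrac{a+q}2Z\preceq X. \tag{11}$$
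Take $Z$ independent of $(X,S)$ and put $X_s=X+\sqrt sZ$. Following the proof of Stam's (1959) inequality, combine the two scores as $R=q^2S+\sqrt sZ$. Then
$$\mathbb E\langle R,\nabla f(X_s)\rangle=(q^2+s)\,\mathbb E\Delta f(X_s),\qquad
\sqrt{\frac{a^2+s}{q^2+s}}\,R\preceq\sqrt{a^2+s}\,Z\preceq X_s.$$
Lemma A.1(2) gives, for convex $\psi\in\mathcal C$,
$$\mathbb E\langle X_s,\nabla\psi(X_s)\rangle\ge\kappa_s\,\mathbb E\Delta\psi(X_s),\qquad\kappa_s=\sqrt{(a^2+s)(q^2+s)}.$$

Define
$$h_s=\frac{a+q}{\sqrt{a^2+s}+\sqrt{q^2+s}},$$
so that $h_0=1$ and $h_s'/h_s=-1/(2\kappa_s)$. For convex $\varphi\in\mathcal C$ and $\psi=\varphi(h_s\,\cdot)$,
$$\frac d{ds}\mathbb E\varphi(h_sX_s)=-\frac1{2\kappa_s}\mathbb E\langle X_s,\nabla\psi(X_s)\rangle+\frac12\mathbb E\Delta\psi(X_s)\le0.$$
As $s\to\infty$, the vector $h_sX_s$ converges in $L^2$ to $\frac{a+q}2Z$. This proves (11).

Since $X$ is centered, we may start at $a=0$ and iterate. In the limit, $qZ\preceq X$. Thus $q^2S\preceq X$, and Lemma A.1(2) with $G=q^2S$ gives the last assertion. ∎

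### Proof of Corollary 6.3

Condition 2 of Theorem 6.1 passes to $L^2$ limits. It therefore suffices to prove it for $X^\delta=X+\sqrt\delta Z''$, with $Z''$ an independent standard Gaussian. Write the density of $X^\delta$ as $e^{-V}$.

Mixtures of log-convex functions are log-convex, so $\nabla^2V\le2\mathbf I$. Also,
$$S:=\nabla V(X^\delta)=\delta^{-1/2}\,\mathbb E[Z''\mid X^\delta],\qquad
\nabla^2V(X^\delta)=\delta^{-1}\big(\mathbf I-\operatorname{Cov}(Z''\mid X^\delta)\big).$$
Both have all moments, which justifies integration by parts against $e^{-V}$.

We use the standard Gaussian interpolation. For convex $\varphi\in\mathcal C$ and $0\le\theta\le\pi/2$, put $S_\theta=S\cos\theta+\sqrt2Z\sin\theta$, with $Z$ independent. Integrating by parts in both variables gives
$$\frac d{d\theta}\mathbb E\varphi(S_\theta)=\sin\theta\cos\theta\;\mathbb E\big\langle2\mathbf I-\nabla^2V(X^\delta),\nabla^2\varphi(S_\theta)\big\rangle\ge0.$$
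Hence $S\preceq\sqrt2Z$. Apply Proposition 6.2 with $q^2=1/2$. ∎

### Proof of Theorem 7.1

At times when $\alpha>y$, put
$$p=\frac{\alpha^2-y^2}{\alpha^2+y^2},\qquad q=\frac{2\alpha y}{\alpha^2+y^2},$$
so that $p^2+q^2=1$. The function $N$ is $C^1$ for $\alpha,y>0$, and $\dot y\ge0$. Condition 1 is therefore equivalent to
$$\begin{cases}\dot y=0\text{ and }\dot\alpha\le0,&\text{when }\alpha\le y,\\ p\dot\alpha+q\dot y\le0,&\text{when }\alpha>y.\end{cases} \tag{12}$$

$(1\Rightarrow2)$ Put $\xi=X/a$. By Strassen's theorem, couple it to a standard Gaussian $Z'$ with $\mathbb E[Z'\mid\xi]=\xi$. Let $Z$ and a copy $\xi'$ of $\xi$ be independent of this pair and of each other. Note that $\mathbb E\xi'=0$.

When $\alpha\le y$, set $A=-\alpha\dot\alpha\,\mathbf I$. When $\alpha>y$, set
$$J=\alpha Z+y\xi,\qquad J'=\alpha(pZ+qZ')+y\xi',\qquad D=J'-J,$$
and redefine
$$\lambda=\frac{\dot y}{py},\qquad\mu=-\dot\alpha-\frac qp\dot y\ge0.$$
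The vectors $J$ and $J'$ both have the law of $I_t$. Since $\alpha(1-p)=yq$ and $y-\alpha q=-yp$,
$$-\mathbb E[D\mid Z,\xi]=y(qZ-p\xi).$$
Consequently,
$$-(\dot\alpha Z+\dot y\xi)=-\lambda\,\mathbb E[D\mid Z,\xi]+\mu Z.$$

The coefficient of $Z$ in $J+UD$ is at least $\alpha p>0$. As in the proof of Theorem 4.3, the measure (4) therefore has a density $M_t$, jointly measurable in $(t,x)$. Set $A=\alpha\mu\mathbf I+\lambda M_t/\rho_t$. In both cases, (7) and Lemma A.1(1) give
$$-\frac d{dt}\mathbb Ef(I_t)=\int\langle A,\nabla^2f\rangle\rho_t.$$

When $\alpha>y$, we have $\alpha(1-p)\le y$ and $\alpha q\le2y$, so $\mathbb E|D|^2\le Cy^2$. Also $\lambda yp=\dot y$ and $\lambda yq\le|\dot\alpha|$, so $\lambda y$ is bounded. Finally $\mu\le|\dot\alpha|$. Thus $\int\operatorname{tr}A\,\rho_t$ is bounded on $(0,1)$, and the superposition principle in reversed time gives the noiser.

$(2\Rightarrow3)$ This is Jensen's inequality.

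$(3\Rightarrow1)$ Let $g$ and $x_n$ be as in the proof of Theorem 5.2. Put
$$\xi=\operatorname{sign}(g)\,x_n\quad\text{when }x_n\le|g|<x_{n+1},$$
and $\xi=0$ when $|g|<x_0$. This variable is symmetric and $|\xi|\le|g|$, so $\xi\preceq g$. Let $X_*$ have independent coordinates distributed as $a\xi$. Condition 3 makes (9) nonpositive.

Fix $t\in(0,1)$ and
$$w>\max\Big(0,\frac{\alpha^2-y^2}{2\alpha y}\Big),$$
so that $1+w^2<(w+y/\alpha)^2$. Take $k=(\alpha w+y)x_n$. The event in (9) contains
$$G_n=\{\xi=x_n,\ Z>wx_n\},\qquad \mathbb P(G_n)=e^{-((1+w^2)/2+o(1))x_n^2}.$$
On the rest of that event, either $\xi\ge x_{n+1}$, or $\xi\le x_{n-1}$ and $Z>(w+y/\alpha-o(1))x_n$. This remainder has probability at most $e^{-((w+y/\alpha)^2/2+o(1))x_n^2}$. By Hölder's inequality it contributes $o(\mathbb P(G_n))$ to (9).

Since $\mathbb E[Z\mid Z>wx_n]=(w+o(1))x_n$, we conclude that $\dot\alpha w+\dot y\le0$. Letting $w$ tend to infinity and to its lower limit gives (12). ∎

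### Proof of Corollary 7.2

A driftless noiser gives $X\preceq\alpha_0Z$. Testing with exponentials yields $\sigma(X)\le\alpha_0$.

Conversely, if $\sigma(X)<\infty$, the comparison theorem gives $X\preceq aZ$ for every $a>C_0\sigma(X)$. The extremal schedule of Theorem 7.1 then has a driftless noiser with $\alpha_0=2a$. ∎
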